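\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\title{\textbf{The power envelope of exact tests for simple null hypotheses in
moment condition models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests based on estimating equations are calibrated by a limit theorem, and
their true size can be far above the nominal level. We determine how much power
remains when the level must hold for every sample size and every null
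distribution, either under correct specification or over a prescribed convex
set of misspecifications. For arbitrary estimating functions, the maximal power
is given by an explicit convex program, up to an error of order $n^{-1/2}$ that
depends only on the level and on the kurtosis under the alternative. The
results of \emph{Bahadur and Savage (1956)} and \emph{Romano and Wolf (2000)}
describe the two extremes of this formula. We deduce the efficiency bound that
replaces Chamberlain's for exact tests, construct tests that attain it, and
give a necessary and sufficient condition for the empirical phi-divergence
tests of \emph{Felipe et al.\ (2015)} to have exact versions.
\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ from an unknown distribution
$F$ on a measurable space $\mathcal{X}$, and a vector $g(X,\theta)\in\R^r$ of
measurable estimating functions for a parameter $\theta\in\R^p$. We want to
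test $\theta=\theta_0$, and we write $g=g(\cdot,\theta_0)$ and
$\overline g_n=n^{-1}\sum_i g(X_i)$. The null hypothesis is
\begin{equation}
\mathcal{F}_0=\{F:\ \E_F\|g\|<\infty,\ \E_F\,g\in M\},\label{null}
\end{equation}
where $M\subset\R^r$ is a convex set containing $0$. Correct specification
corresponds to $M=\{0\}$. A larger $M$ lists the violations of the restrictions
that should not lead to rejection. Fix $\alpha\in(0,1)$. A test is a measurable
function $\psi_n:\mathcal{X}^n\to[0,1]$, its size is
$\size(\psi_n)=\sup_{F\in\mathcal{F}_0}\E_F\psi_n$, and we call it \emph{exact}
if $\size(\psi_n)\le\alpha$. The \emph{power envelope} at an alternative $Q$ is
\[
\beta_n(Q)=\sup\{\E_Q\psi_n:\ \psi_n\text{ is exact}\}.
\]

The usual tests come from the generalized method of moments (Hansen (1982)),
empirical likelihood (Qin and Lawless (1994)), exponentially tilted empirical
likelihood (Schennach (2007)) and empirical $\phi$-divergences (Balakrishnan et
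al.\ (2015)). They have a chi-squared limit at each fixed regular null
distribution, and their local power corresponds to the efficiency bound of
Chamberlain (1987). Felipe et al.\ (2015) looked among the $\phi$-divergence
statistics for one whose significance level is reliable both in small samples
and under misspecification, and they compared the candidates by simulation.
Behind that comparison lies a more basic question. Can any test keep its level
in both respects, and how powerful can it be?

Answers are known in some extreme cases. For a mean with unrestricted support,
Bahadur and Savage (1956) showed that $\beta_n(Q)=\alpha$; see Romano (2004)
and Kitamura et al.\ (2012) for related failures of uniformity. For a bounded
mean, Romano and Wolf (2000) showed that exactness costs nothing to first
order. Exact and asymptotically efficient procedures have since been developed
further for bounded means (Ming et al.\ (2026), Martinez-Taboada and Ramdas
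(2026)), for nonnegative means (Zhu and Duchi (2026)), and for unbounded data
under a kurtosis or tail restriction (Derumigny et al.\ (2025), Ramdas and
Martinez-Taboada (2026)). For heavy-tailed means, Catoni (2012), Devroye et
al.\ (2016), Deep et al.\ (2025) and Hammouda et al.\ (2026) study optimal
rates, or optimal constants as $\alpha\to0$. Larsson et al.\ (2026)
characterize the minimax risk of any testing problem as a distance between sets
of finitely additive measures. To our knowledge, $\beta_n(Q)$ has not been
evaluated for a general moment condition model.

Our main result, Theorem \ref{main}, evaluates it. If $g$ has mean $y$ and
covariance matrix $\Omega$ under $Q$, then
\begin{equation}
\beta_n(Q)=\Phi\left(\min_{z\in\R^r}\left\{\Phi^{-1}\big(\alpha e^{n\gamma(z)}\big)
+\sqrt{n\,(y-z)^T\Omega^{-1}(y-z)}\right\}\right)+O(n^{-1/2}).\label{formula}
\end{equation}
Here $\Phi$ is the standard normal distribution function and $\gamma$ is a
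convex function determined by $M$ and the range of $g$. The error bound is
nonasymptotic and does not depend on $g$, $M$ or $r$ except through the
kurtosis under $Q$. Ordinary overidentified models lie strictly between the
known extremes. In the model simulated by Felipe et al.\ (2015), Chamberlain's
bound can in general be attained on one side of $\theta_0$ and not on the
other, and under misspecification the optimal critical value is not the usual
normal quantile.

Several ingredients have precedents. Adding a small mass that is unlikely to be
observed is the device of Bahadur and Savage, used quantitatively by Catoni
(2012) and Devroye et al.\ (2016). Obtaining exact level from a Berry--Esseen
bound goes back at least to Romano and Wolf (2000). The optimality of linear
procedures in convex Gaussian problems is familiar from Donoho (1994), and
Armstrong and Koles\'ar (2021) apply it to locally misspecified moment models.
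The new step is to show that the Bahadur--Savage device is the \emph{only}
obstacle to exactness. This rests on a normal comparison inequality without a
remainder term, Lemma \ref{compare}.

Section \ref{S2} defines $\gamma$. Section \ref{S3} introduces a family of
exact tests and proves (\ref{formula}). Section \ref{S4} characterizes the
asymptotic tests that can be made exact, and derives the efficiency bound and
the consequences for $\phi$-divergence statistics. Section \ref{S5} treats the
model of Felipe et al.\ (2015) explicitly, and Section \ref{S6} concludes. Two
lemmas are proved in the Appendix.

\section{Hidden mass of the estimating equations\label{S2}}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm,
$\|z\|_\Omega=(z^T\Omega^{-1}z)^{1/2}$, $Z$ is a standard normal vector of the
appropriate dimension, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $C$ be the
convex hull of $g(\mathcal{X})$. Each point of $C$ is the mean of $g$ under a
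finitely supported distribution. Conversely, $\E_H\,g\in C$ whenever $g$ is
$H$-integrable, because a convex subset of $\R^r$ contains the mean of any
integrable random vector with values in it.

\begin{condition}
\label{cond}The origin is an interior point of $C$.
\end{condition}

This is assumed from now on. It holds as soon as $g$ has mean zero and a
nonsingular covariance matrix under some distribution. The \emph{hidden mass}
of $y\in\R^r$ is
\begin{equation}
\gamma(y)=\inf\left\{\lambda\ge0:\ \frac{y+\lambda c}{1+\lambda}\in M
\text{ for some }c\in C\right\}.\label{gamma}
\end{equation}
It is the least mass that must be added to a distribution with moment vector
$y$ in order to satisfy the null hypothesis. Taking $c=-y/\lambda$ with
$\lambda$ large shows that $\gamma$ is finite. The pairs $(y,\lambda)$ with
$\lambda\ge0$ and $y\in(1+\lambda)M-\lambda C$ form a convex set, so $\gamma$
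is convex, and hence continuous.

If $M=\{0\}$, then $\gamma$ is positively homogeneous and its zero set is the
closed convex cone
\begin{equation}
K=\{y\in\R^r:\ -ty\in C\text{ for all }t\ge0\}.\label{K}
\end{equation}
For bounded $g$ we have $K=\{0\}$, and if $C=\R^r$ then $K=\R^r$. For pricing
equations in which $g$ ranges over $(-1,\infty)^r$, we have $K=(-\infty,0]^r$.

\begin{lemma}
\label{hidden}i) For every test $\psi_n$ and every distribution $H$ under which
$g$ is integrable,
\[
\size(\psi_n)\ge e^{-n\gamma(\E_Hg)}\,\E_H\psi_n.
\]
ii) If $F\in\mathcal{F}_0$, $F(B)>0$ and $H=F(\cdot\mid B)$, then
$F(B)^n\le e^{-n\gamma(\E_Hg)}+1/n$.
\end{lemma}

\begin{proof}
i) Let $(\lambda,c)$ be feasible in (\ref{gamma}) for $y=\E_Hg$, and let $H'$
be finitely supported with $\E_{H'}g=c$. Then
$F=(H+\lambda H')/(1+\lambda)\in\mathcal{F}_0$, and the product measures
satisfy $F^n\ge(1+\lambda)^{-n}H^n\ge e^{-n\lambda}H^n$. Now optimize over
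$\lambda$.

ii) If $F(B)=1$ then $\gamma(\E_Hg)=0$. Otherwise $\lambda=F(B^c)/F(B)$ and
$c=\E_F[g\mid B^c]$ are feasible for $\E_Hg$, so that
$F(B)\le1/(1+\gamma(\E_Hg))$. The function $(1+x/n)^{-n}-e^{-x}$ vanishes at
$0$ and at $\infty$, and at a stationary point it equals $xe^{-x}/n\le1/n$.
\end{proof}

\section{New family of exact tests and the power envelope\label{S3}}

Call $\psi:\R^d\to[0,1]$ \emph{simple} if each level set $\{\psi>u\}$ is a
difference of two convex Borel sets. Monotone functions on $\R$ are simple.
Rai\v{c} (2019) proved that if $\xi_i\in\R^d$ are independent and centred, with
$\sum_i\Var\,\xi_i=I_d$, then for every convex Borel set $D$
\begin{equation}
\Big|\Pr\Big(\sum_i\xi_i\in D\Big)-\Pr(Z\in D)\Big|
\le(42d^{1/4}+16)\sum_i\E\|\xi_i\|^3.\label{BE}
\end{equation}
Integrating over level sets, twice this bound holds for
$|\E\psi(\sum_i\xi_i)-\E\psi(Z)|$ when $\psi$ is simple.

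The right side of (\ref{BE}) is not uniformly small over $\mathcal{F}_0$. We
therefore multiply the test by a penalty, computed from the sample, which pays
for the error. For $Y_1,\dots,Y_n\in\R^d$, with mean $\overline Y_n$ and
covariance matrix
$\widehat\Sigma_n=n^{-1}\sum_i(Y_i-\overline Y_n)(Y_i-\overline Y_n)^T$, let
\begin{equation}
\Pi_n=\left(1-\frac{\|\widehat\Sigma_n-I_d\|}{\varepsilon}\right)_+
\prod_{i=1}^n\left(1-\frac{\|Y_i\|^3}{\varepsilon^3n^{3/2}}\right)_+ .\label{Pi}
\end{equation}
The number $\varepsilon$ does not depend on $n$. Clearly
\begin{equation}
0\le1-\Pi_n\le\frac{\|\widehat\Sigma_n-I_d\|}{\varepsilon}
+\frac{1}{\varepsilon^3n^{3/2}}\sum_{i=1}^n\|Y_i\|^3.\label{loss}
\end{equation}
In particular $\Pi_n\to1$ whenever $\overline Y_n\to0$,
$\widehat\Sigma_n\to I_d$ and $\max_i\|Y_i\|/\sqrt n\to0$.

\begin{lemma}
\label{compare}There is a constant $A_d\ge4$, depending only on $d$, such that
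the following holds with $\varepsilon=\alpha/A_d$. If $Y_1,\dots,Y_n$ are
i.i.d.\ with $\|Y_i\|\le\varepsilon\sqrt n$, and $\psi$ is simple, then
\[
\E\big[\Pi_n\,\psi(\sqrt n\,\overline Y_n)\big]
\le\max\big\{\alpha,\ \E\psi(\sqrt n\,\E Y_1+Z)\big\}.
\]
\end{lemma}

(The proof is given in the Appendix.)\medskip

Nothing is assumed here about the covariance matrix or the third moment of
$Y_1$. From now on $\Pi_n$ is formed with $\varepsilon=\alpha/A_d$.

\begin{theorem}
\label{exact}Let $L:\R^r\to\R^d$ be affine, let $Y_i=L(g(X_i))$, and let $\psi$
be simple. For every $n$,
\[
\size\big(\Pi_n\psi(\sqrt n\,\overline Y_n)\big)\le
\max\Big\{\alpha,\ \sup_{z\in C}e^{-n\gamma(z)}\,\E\psi(\sqrt n\,L(z)+Z)\Big\}+\frac1n .
\]
\end{theorem}

\begin{proof}
Let $F\in\mathcal{F}_0$ and $B=\{x:\|L(g(x))\|\le\varepsilon\sqrt n\}$. The
test vanishes unless all observations lie in $B$, so we may assume $F(B)>0$.
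With $H=F(\cdot\mid B)$ and $z=\E_Hg$, Lemma \ref{compare} gives
\[
\E_F\big[\Pi_n\psi(\sqrt n\,\overline Y_n)\big]
=F(B)^n\,\E_H\big[\Pi_n\psi(\sqrt n\,\overline Y_n)\big]
\le F(B)^n\max\{\alpha,\E\psi(\sqrt n\,L(z)+Z)\}.
\]
The result follows from Lemma \ref{hidden} ii).
\end{proof}

We turn to the power. Let $Q$ be a distribution under which $g$ has mean $y$, a
nonsingular covariance matrix $\Omega$ and finite fourth moments. Put
\begin{equation}
\rho=\sup_{\|b\|=1}\E_Q\big[(b^T\Omega^{-1/2}(g-y))^4\big],\qquad
\ell=\sqrt{\rho/n}.\label{ell}
\end{equation}
Then $\rho\ge1$, and by the Cauchy--Schwarz inequality
$\E_Q|b^T\Omega^{-1/2}(g-y)|^3\le\sqrt\rho$ for all unit vectors $b$.

\begin{lemma}
\label{twopoint}Let $z\in\R^r$ and $a\in[\alpha,1)$. If $\E_H\psi_n\le a$ for
every distribution $H$ with $\E_Hg=z$, then, for an absolute constant $A$,
\[
\E_Q\psi_n\le\Phi\big(\Phi^{-1}(a)+\sqrt n\,\|y-z\|_\Omega\big)+A\ell/\alpha .
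\]
\end{lemma}

(The proof is given in the Appendix.)\medskip

Define $f(c)=\Phi^{-1}(\alpha e^c)$ for $0\le c<\log(1/\alpha)$, and
$f(c)=+\infty$ for $\log(1/\alpha)\le c\le\infty$. Where it is finite, $f$ is
the inverse of the increasing and strictly concave function
$\log(\Phi/\alpha)$, so it is increasing and strictly convex. Let
\begin{equation}
k_n(y,\Omega)=\min_{z\in\R^r}\big\{f(n\gamma(z))+\sqrt n\,\|y-z\|_\Omega\big\}.\label{kn}
\end{equation}
The objective is convex, lower semicontinuous, coercive and finite at $z=0$, so
the minimum is finite and attained.

\begin{theorem}
\label{main}There is an absolute constant $A$ such that, for all $r$, $g$ and
$M$ satisfying Condition \ref{cond}, all $n$ and $\alpha$, and all $Q$ as above,
\[
\big|\beta_n(Q)-\Phi(k_n(y,\Omega))\big|\le\frac{A}{\alpha^3}\sqrt{\frac{\rho}{n}} .
\]
\end{theorem}

\begin{proof}
Write $k=k_n(y,\Omega)$. Let $z$ attain the minimum in (\ref{kn}) and let
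$a=\alpha e^{n\gamma(z)}\in[\alpha,1)$. By Lemma \ref{hidden} i), every exact
test satisfies the hypothesis of Lemma \ref{twopoint}. Hence
$\beta_n(Q)\le\Phi(k)+A\ell/\alpha$.

For the reverse inequality, note that $k_n(\cdot,\Omega)$ is an infimal
convolution of convex functions. It is therefore convex. It is also
$\sqrt n$-Lipschitz for $\|\cdot\|_\Omega$ and bounded above by
$f(n\gamma(\cdot))$. Taking a subgradient at $y$, we obtain $s\in[0,1]$ and a
unit vector $b$ such that $L(z)=b^T\Omega^{-1/2}(z-y)$ satisfies
\begin{equation}
k+s\sqrt n\,L(z)\le k_n(z,\Omega)\le f(n\gamma(z))\quad\text{for all }z\in\R^r.\label{support}
\end{equation}
Let $\psi(x)=\Pr(k+sx+\sqrt{1-s^2}\,Z>0)$. This function is monotone, and
$\E\psi(u+Z)=\Phi(k+su)$. By (\ref{support}),
\[
\E\psi(\sqrt n\,L(z)+Z)\le\Phi\big(f(n\gamma(z))\big)\le\alpha e^{n\gamma(z)}.
\]
Theorem \ref{exact}, with $d=1$, shows that
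\[
\psi_n=\frac{\alpha}{\alpha+1/n}\,\Pi_n\,\psi(\sqrt n\,\overline Y_n)
\]
is exact. Under $Q$ the $Y_i$ have mean $0$, variance $1$ and fourth moment at
most $\rho$. By (\ref{BE}), $\E_Q\psi(\sqrt n\,\overline Y_n)\ge\Phi(k)-116\,\ell$.
Moreover $\E_Q|\widehat\Sigma_n-1|\le\ell+1/n\le2\ell$, so (\ref{loss}) gives
$\E_Q(1-\Pi_n)\le3\ell/\varepsilon^3$. Consequently
\[
\beta_n(Q)\ge\E_Q\psi_n\ge\Phi(k)-116\,\ell-\frac{3A_1^3\,\ell}{\alpha^3}-\frac{1}{n\alpha},
\]
and $1/n\le\ell$.
\end{proof}

\begin{remark}
The order $n^{-1/2}$ cannot be improved. Let $\mathcal{X}$ have two points, let
$M=\{0\}$, and let $g$ have null variance $1$ and null third moment $m_3\ne0$.
If $y=t/\sqrt n$ with $t>0$, then $\beta_n(Q)$ is the power of the randomized
binomial test, and for large $n$ the minimum in (\ref{kn}) is at $z=0$. The
one-term Edgeworth expansion, whose lattice term is removed by the
randomization, gives
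\[
\beta_n(Q)-\Phi(k_n)=\Phi'(t-z_\alpha)\,\frac{m_3\,t\,(t+z_\alpha)}{6\sqrt n}+o(n^{-1/2}).
\]
\end{remark}

For a local version, fix $m\in\R^r$ with $\gamma(m)=0$. Let $\mathcal{P}_m$ be
the set of distributions $P$ under which $g$ has mean $m$ and a finite
nonsingular covariance matrix $\Omega_P$. Define
\begin{equation}
c_m(\mu)=\liminf_{n\to\infty,\ \nu\to\mu}n\,\gamma(m+\nu/\sqrt n)\in[0,\infty].\label{cm}
\end{equation}
A \emph{local alternative to $P\in\mathcal{P}_m$ with drift $\mu$} is a
sequence $Q_n$ such that $Q_n^n$ is contiguous to $P^n$,
$\sqrt n(\E_{Q_n}g-m)\to\mu$, $\Var_{Q_n}g\to\Omega_P$ and
$\sup_n\E_{Q_n}\|g\|^4<\infty$. Under such a sequence,
$\sqrt n(\overline g_n-m)$ converges in law to $\mathcal{N}(\mu,\Omega_P)$.

\begin{corollary}
\label{local}Suppose that $n\gamma(m+\nu/\sqrt n)\to c_m(\nu)$ for every $\nu$.
For a local alternative to $P$ with drift $\mu$,
\[
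\beta_n(Q_n)\longrightarrow
\Phi\Big(\inf_{\nu\in\R^r}\big\{f(c_m(\nu))+\|\mu-\nu\|_{\Omega_P}\big\}\Big).
\]
\end{corollary}

\begin{proof}
Since $\rho$ stays bounded, it suffices to find the limit of $k_n$. Substitute
$z=m+\nu/\sqrt n$ in (\ref{kn}). Keeping $\nu$ fixed shows that $\limsup k_n$
is at most the infimum. Comparison with $\nu=0$ shows that the minimizers
$\nu_n$ are bounded. Passing to convergent subsequences and using (\ref{cm})
shows that $\liminf k_n$ is at least the infimum.
\end{proof}

If $M=\{0\}$ and $m=0$, then $n\gamma(\nu/\sqrt n)=\sqrt n\,\gamma(\nu)$. The
hypothesis of the corollary then holds, with
\begin{equation}
c_0(\nu)=0\ \text{ for }\nu\in K,\qquad c_0(\nu)=\infty\ \text{ for }\nu\notin K.\label{c0}
\end{equation}

\section{Exact versions of empirical $\phi$-divergence and other asymptotic
tests\label{S4}}

The test in the proof of Theorem \ref{main} depends on $Q$. We now allow the
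unknown quantities to be estimated, and ask which of the usual tests can be
made exact without changing their first-order behaviour.

Fix $m$ with $\gamma(m)=0$ and a family $\mathcal{P}\subset\mathcal{P}_m$. Let
$\zeta_P\in\R^j$ be a parameter that has an estimator consistent under each
$P\in\mathcal{P}$. Let $w:\R^r\times\R^j\to\R$ be continuous, and convex in its
first argument. Suppose that $\{x:w(x,\zeta_P)=0\}$ has Lebesgue measure zero
for each $P\in\mathcal{P}$. A sequence of tests is \emph{of type $w$ at $P$} if
\[
\psi_n-\ind\{w(\sqrt n(\overline g_n-m),\zeta_P)>0\}\longrightarrow0
\quad\text{in $P$-probability}.
\]
Put
\[
a(P)=\sup_{\mu\in\R^r}e^{-c_m(\mu)}\Pr\{w(\mu+\Omega_P^{1/2}Z,\zeta_P)>0\}.
\]

\begin{theorem}
\label{repr}i) If $\psi_n$ is of type $w$ at $P$, then
$\limsup_n\size(\psi_n)\ge a(P)$. When $M=\{0\}$ and $m=0$, this holds with
$\liminf$ in place of $\limsup$.\newline
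ii) There is a single sequence of exact tests that is of type $w$ at every
$P\in\mathcal{P}$ with $a(P)\le\alpha$.
\end{theorem}

\begin{proof}
i) Let $c_m(\mu)<\infty$. Along a subsequence choose $\mu_n\to\mu$ with
$n\gamma(m+\mu_n/\sqrt n)\to c_m(\mu)$. In the case (\ref{c0}) we can take
$\mu_n=\mu$ for all $n$. Let $\widetilde g=(g-m)\ind\{\|g-m\|\le R\}$, with $R$
so large that $J=\E_P[\widetilde g\,\widetilde g^{\,T}]$ is nonsingular. For
large $n$,
\[
dH_n=\big(1+n^{-1/2}\mu_n^TJ^{-1}(\widetilde g-\E_P\widetilde g)\big)\,dP
\]
is a distribution with $\E_{H_n}g=m+\mu_n/\sqrt n$. With the bounded function
$h=\mu^TJ^{-1}(\widetilde g-\E_P\widetilde g)$ we have
\[
\log\frac{dH_n^n}{dP^n}=\frac1{\sqrt n}\sum_{i=1}^nh(X_i)-\frac12\E_Ph^2+o_P(1),
\qquad\E_P[(g-m)h]=\mu .
\]
By Le Cam's first and third lemmas (van der Vaart (1998), Chapter 6), $H_n^n$
is contiguous to $P^n$, and under $H_n$ the vector $\sqrt n(\overline g_n-m)$
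converges in law to $\mathcal{N}(\mu,\Omega_P)$. Hence
$\E_{H_n}\psi_n\to\Pr\{w(\mu+\Omega_P^{1/2}Z,\zeta_P)>0\}$, and Lemma
\ref{hidden} i) gives the claim.

ii) Use the first $\lfloor\sqrt n\rfloor$ observations as a pilot sample. From
it compute the estimator $\widehat\zeta$ and the sample covariance matrix
$\widehat\Omega$ of $g$, and accept if $\widehat\Omega$ is singular. On the
other $N=n-\lfloor\sqrt n\rfloor$ observations put
$Y_i=\widehat\Omega^{-1/2}(g(X_i)-m)$. For integers $R\ge1$ define
\begin{align*}
\psi^R(x)&=\ind\{\|x\|<R,\ w(\widehat\Omega^{1/2}x,\widehat\zeta)>0\},\\
\widehat a(R)&=\sup_{\mu\in\R^r}e^{-N\gamma(m+\mu/\sqrt N)}\,
\E_Z\psi^R(\widehat\Omega^{-1/2}\mu+Z).
\end{align*}
The function $\psi^R$ is simple. By Fatou's lemma $\widehat a(R)$ is lower
semicontinuous in $(\widehat\Omega,\widehat\zeta)$, hence measurable. Let
$\widehat R$ be the largest $R\le n$ with $\widehat a(R)\le\alpha+1/R$; the
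value $R=1$ always qualifies. Applying Theorem \ref{exact} conditionally on the
pilot sample, we see that
\[
\Psi_n=\frac{\alpha}{\alpha+1/\widehat R+1/N}\;\Pi_N\;
\psi^{\widehat R}(\sqrt N\,\overline Y_N)
\]
is exact.

Let $a(P)\le\alpha$. We claim that $\widehat R\to\infty$ in $P$-probability.
Fix $R$, and consider any subsequence of realizations along which
$(\widehat\Omega,\widehat\zeta)\to(\Omega_P,\zeta_P)$. Let $\mu_n$ attain
$\widehat a(R)$ up to $1/n$. Along further subsequences with
$\|\mu_n\|\to\infty$, the normal probability in $\widehat a(R)$ tends to zero.
Along those with $\mu_n\to\mu$, (\ref{cm}) and dominated convergence give
\[
\limsup\widehat a(R)\le e^{-c_m(\mu)}\Pr\{w(\mu+\Omega_P^{1/2}Z,\zeta_P)>0\}\le\alpha .
\]
Since the pilot estimators are consistent, $\widehat a(R)\le\alpha+1/R$ with
probability tending to one. This proves the claim.

Finite second moments imply $\max_i\|Y_i\|/\sqrt N\to0$, $\overline Y_N\to0$
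and $\widehat\Sigma_N\to I_r$ in probability, so $\Pi_N\to1$. Finally
$\widehat\Omega^{1/2}\sqrt N\,\overline Y_N=\sqrt n(\overline g_n-m)+o_P(1)$,
and the limit law of this vector gives no mass to the zero set of
$w(\cdot,\zeta_P)$. Thus $\Psi_n$ is of type $w$ at $P$.
\end{proof}

In the rest of this section $M=\{0\}$ and $g(x,\theta)$ is differentiable in
$\theta$ at $\theta_0$. Call $P\in\mathcal{P}_0$ \emph{regular} if
$S_{12}=\E_P[\partial g(X,\theta_0)/\partial\theta^T]$ exists and has rank $p$.
Write $S_{11}=\Omega_P$ and $V=(S_{12}^TS_{11}^{-1}S_{12})^{-1}$, which is
Chamberlain's bound. The usual contiguous alternatives
$\theta_n=\theta_0+n^{-1/2}\Delta$ have drift $-S_{12}\Delta$ and classical
noncentrality parameter $\Delta^TV^{-1}\Delta$. For exact tests this quantity
must be replaced by
\begin{equation}
I(\Delta)=\min_{\nu\in K}\,(S_{12}\Delta+\nu)^TS_{11}^{-1}(S_{12}\Delta+\nu).\label{info}
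\end{equation}

\begin{corollary}
\label{bound}Fix $\Delta\in\R^p$. For every regular $P$, every $t>0$ and every
local alternative to $P$ with drift $-tS_{12}\Delta$,
\[
\beta_n(Q_n)\longrightarrow\Phi\big(t\sqrt{I(\Delta)}-z_\alpha\big).
\]
A single sequence of exact tests, depending on neither $P$ nor $t$, has this
limiting power whenever $I(\Delta)>0$. Moreover
$I(\Delta)=\Delta^TV^{-1}\Delta$ if and only if
$\Delta^TS_{12}^TS_{11}^{-1}\nu\ge0$ for all $\nu\in K$, and $I(\Delta)=0$ if
and only if $-S_{12}\Delta\in K$.
\end{corollary}

\begin{proof}
The limit follows from Corollary \ref{local} and (\ref{c0}). Let
$\mu=-S_{12}\Delta$ and let $\nu^*$ be its projection on $K$ for
$\|\cdot\|_{S_{11}}$. If $I(\Delta)>0$, the vector
$b=S_{11}^{-1}(\mu-\nu^*)/\sqrt{I(\Delta)}$ satisfies
\[
b^TS_{11}b=1,\qquad b^T\mu=\sqrt{I(\Delta)},\qquad b^T\nu\le0\ \text{ for }\nu\in K,
\]
by the characterization of projections on a closed convex cone. It depends
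continuously on $(S_{11},S_{12})$, so sample moments estimate it consistently.
For $w(x,b)=b^Tx-z_\alpha$ we have
$a(P)=\sup_{\nu\in K}\Phi(b^T\nu-z_\alpha)=\alpha$. Theorem \ref{repr} ii)
provides the tests, and contiguity gives their limiting power
$\Phi(tb^T\mu-z_\alpha)$. The first equivalence is the condition for $\nu=0$ to
solve (\ref{info}), and the second holds because $K$ is closed.
\end{proof}

Thus, for exact inference, the equalities $\E_Fg=0$ carry the same local
information as the inequalities $\E_Fg\in K$. The limiting Gaussian problem is
of the kind studied by Armstrong and Koles\'ar (2021). Their set of local
misspecifications is chosen by the analyst, whereas $K$ is forced on us in a
correctly specified model.

The statistics $T_n^\phi$ and $S_n^\phi$ of Felipe et al.\ (2015, proof of
Theorem 2), like the other efficient test statistics mentioned in the
Introduction, have under their regularity conditions the expansion
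\begin{equation}
T_n=n\,\overline g_n^{\,T}S_{11}^{-1}S_{12}VS_{12}^TS_{11}^{-1}\,\overline g_n+o_P(1).\label{expansion}
\end{equation}

\begin{corollary}
\label{phi}i) Suppose that, for one regular $P$, (\ref{expansion}) holds and
$S_{12}^TS_{11}^{-1}\nu\ne0$ for some $\nu\in K$. Then every sequence of tests
with $\psi_n-\ind\{T_n>\chi^2_{p,\alpha}\}\to0$ in $P$-probability satisfies
$\size(\psi_n)\to1$.\newline
ii) There is a single sequence of exact tests with
$\Psi_n-\ind\{T_n>\chi^2_{p,\alpha}\}\to0$ in $P$-probability for every regular
$P$ at which (\ref{expansion}) holds and $S_{12}^TS_{11}^{-1}\nu=0$ for all
$\nu\in K$.
\end{corollary}

\begin{proof}
Take $\zeta_P=B=V^{1/2}S_{12}^TS_{11}^{-1}$ and
$w(x,B)=\|Bx\|^2-\chi^2_{p,\alpha}$. Since $BS_{11}B^T=I_p$,
\[
a(P)=\sup_{\nu\in K}\Pr\{\chi_p^2(\|B\nu\|^2)>\chi^2_{p,\alpha}\}.
\]
As $K$ is a cone, this equals $\alpha$ if $BK=\{0\}$ and $1$ otherwise. Apply
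Theorem \ref{repr}.
\end{proof}

\begin{remark}
It is known that chi-squared calibration is not uniformly valid. Part i) says
when the failure cannot be repaired. No choice of $\phi$ or of efficient
estimator, no Bartlett correction, and no bootstrap critical value that
converges to $\chi^2_{p,\alpha}$ under $P$ keeps the size away from one. Part
ii) says that there is no other obstruction.
\end{remark}

\section{Robustness under misspecification: a worked example\label{S5}}

Consider the model of Qin and Lawless (1994) that Felipe et al.\ (2015) use in
their simulations,
\[
\mathcal{X}=\R,\qquad g(x,\theta)=(x-\theta,\ x^2-2\theta^2-1)^T .
\]
Let $M=\{0\}\times[\delta_1-1,\delta_2-1]$ with $\delta_1\le1\le\delta_2$. The
null hypothesis states that the mean is $\theta_0$ and the variance is
$\theta_0^2+\delta$ for some $\delta\in[\delta_1,\delta_2]$. Put
$v=\theta_0^2+\delta_2$.

Definition (\ref{gamma}) is invariant under affine changes of coordinates, so
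we may use $(u,s)=(\E(X-\theta_0),\E(X-\theta_0)^2)$, in which
$C=\{s\ge u^2\}$. A value $\lambda>0$ is feasible if and only if
$s+u^2/\lambda\le(1+\lambda)v$. Therefore
\begin{equation}
\gamma=\frac{\sqrt{(v-s)^2+4vu^2}-(v-s)}{2v}.\label{gammaex}
\end{equation}

Notice that $\delta_1$ does not appear, and that $\gamma=0$ whenever $u=0$ and
$s\le v$. By Lemma \ref{hidden} i), a test that is exact under correct
specification automatically keeps its level for every $\delta<1$. Felipe et
al.\ (2015) report simulated rejection rates between $0.176$ and $0.419$ for
$\delta=0.7$, $n=1000$ and $\alpha=0.05$, as effects of misspecification. Up to
simulation error, these numbers are also lower bounds for the sizes of their
tests in the \emph{correctly specified} model.

Suppose first that $\delta_1=\delta_2=1$, so that $K=\{0\}\times(-\infty,0]$.
Let $\sigma^2=\theta_0^2+1$, and let $m_3$ and $m_4$ be the third and fourth
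central moments of $P$. The drift of $(u,s)$ is $(\Delta,2\theta_0\Delta)$.
Regressing the second coordinate on the first in (\ref{info}) gives
\begin{equation}
I(\Delta)=\frac{\Delta^2}{\sigma^2}
+\frac{\big[\{\Delta(2\theta_0-m_3/\sigma^2)\}_+\big]^2}{m_4-\sigma^4-m_3^2/\sigma^2}.\label{infoex}
\end{equation}
The classical noncentrality parameter is the same expression without the
positive part. Unless $m_3=2\theta_0\sigma^2$, the gain from the
overidentifying restriction is fully available on one side of $\theta_0$ and
entirely lost on the other. For normal data with $\theta_0=1$ we get $I(1)=1$
and $I(-1)=1/2$. An exact test against $\theta<1$ then needs twice the sample
size that the classical theory suggests. Corollary \ref{phi} i) applies for
every $\theta_0$, since the null hypothesis contains regular distributions with
$m_3\ne2\theta_0\sigma^2$.

Now let $\delta_2\ge1$ be arbitrary, and let the data have variance
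$\sigma^2\le v$. Put $\omega=v/\sigma^2-1$ and
\begin{equation}
q_\alpha(\omega)=\max_{0\le c<\log(1/\alpha)}\big\{\sqrt{c\,\omega}-\Phi^{-1}(\alpha e^c)\big\}.\label{q}
\end{equation}
The objective is strictly concave in $c$ and tends to $-\infty$ at the right
endpoint. Its maximizer $c^*$ is therefore unique and continuous in
$\omega\ge0$. For $\omega>0$ it satisfies $f'(c^*)=\frac12\sqrt{\omega/c^*}$.
For $\omega=0$ we have $c^*=0$ and $q_\alpha(0)=z_\alpha$. Let
$t^*=\sqrt{c^*\omega}$.

\begin{theorem}
\label{example}i) Let $P$ have mean $\theta_0$ and variance $\sigma^2<v$, and
let $Q_n$ be a local alternative to $P$ with mean $\theta_0+t\sigma/\sqrt n$.
Then
\[
\beta_n(Q_n)\longrightarrow
\begin{cases}
\alpha\exp(t^2/\omega), & 0\le t\le t^*,\\
\Phi(t-q_\alpha(\omega)), & t\ge t^*.
\end{cases}
\]
ii) There is a single sequence of exact tests $\Psi_n$ such that
\[
\Psi_n-\ind\{\sqrt n(\overline X_n-\theta_0)/\sigma>q_\alpha(\omega)\}\longrightarrow0
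\]
in probability under every $P$ with mean $\theta_0$ and variance
$\sigma^2\in(0,v]$. It attains the limit in i) for all $t\ge t^*$.
\end{theorem}

\begin{proof}
i) Let $m=\E_Pg$. By (\ref{gammaex}),
$n\gamma(m+\nu/\sqrt n)\to\nu_1^2/(v-\sigma^2)$ uniformly for $\nu$ in compact
sets, so Corollary \ref{local} applies. The minimum of
$\|\mu-\nu\|_{\Omega_P}$ over $\nu_2$ is $|\mu_1-\nu_1|/\sigma$. The limit of
$\beta_n(Q_n)$ is therefore
\[
\Phi\Big(\inf_{t'\in\R}\{f(t'^2/\omega)+|t-t'|\}\Big).
\]
The function $t'\mapsto f(t'^2/\omega)$ is even and convex, with derivative $1$
at $t^*$. The infimum is thus attained at $t'=\min(t,t^*)$, which gives the
result.

ii) For $\tau>0$ let $h(\tau)=\max_{c\ge0}\{c/(2\tau)-f(c)\}$, and put
$\tau(\omega)=1/(2f'(c^*))$. Both functions are continuous. The maximum
defining $h(\tau(\omega))$ is attained at $c^*$, and
$\tau(\omega)=\sqrt{c^*/\omega}$ when $\omega>0$. Hence, for all $\omega\ge0$,
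\begin{equation}
h(\tau(\omega))+\tfrac12\,\omega\,\tau(\omega)=q_\alpha(\omega).\label{saddle}
\end{equation}
Split the sample as in Theorem \ref{repr}. Let $\widehat\sigma^2$ be the pilot
variance, and accept if it is zero. Put
$\widehat\tau=\tau((v/\widehat\sigma^2-1)_+)$,
$b=\widehat\tau/(\widehat\sigma\sqrt N)$ and
\[
W=\frac{(1+b(X-\theta_0))^2}{1+b^2v},\qquad Y=\frac{\sqrt N\,(W-1)}{2\widehat\tau}.
\]
Given the pilot sample, $Y$ is an affine function of $g$. We have $W\ge0$ and
$\E_FW\le1$ on $\mathcal{F}_0$. The mixtures in the proof of Lemma \ref{hidden}
i) then show that $\E_HW\le1+\gamma(\E_Hg)$ for all $H$ under which $g$ is
integrable. With $c=N\gamma(\E_Hg)$,
\[
\Pr\{\sqrt N\,\E_HY+Z>h(\widehat\tau)\}
\le\Phi\big(c/(2\widehat\tau)-h(\widehat\tau)\big)\le\Phi(f(c))\le\alpha e^c .
\]
By Theorem \ref{exact}, the test
\[
\Psi_n=\frac{\alpha}{\alpha+1/N}\,\Pi_N\,\ind\{\sqrt N\,\overline Y_N>h(\widehat\tau)\}
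\]
is exact. Explicitly,
\[
Y_i=\frac1{1+b^2v}\left\{\frac{X_i-\theta_0}{\widehat\sigma}
+\frac{\widehat\tau\,[(X_i-\theta_0)^2-v]}{2\widehat\sigma^2\sqrt N}\right\}.
\]
Under $P$ we have $\max_i|X_i-\theta_0|=o_P(\sqrt N)$. Thus
$Y_i=(1+o_P(1))(X_i-\theta_0)/\sigma+o_P(1)$ uniformly in $i$, and $\Pi_N\to1$
in probability. By the law of large numbers,
\[
\sqrt N\,\overline Y_N=\sqrt n(\overline X_n-\theta_0)/\sigma
-\tfrac12\,\omega\,\tau(\omega)+o_P(1).
\]
The equivalence follows from (\ref{saddle}), and the limiting power from
contiguity.
\end{proof}

Table \ref{t1} evaluates (\ref{q}). It also gives, on the same scale, the
asymptotic critical value $\sqrt{2(1+\omega)\log(1/\alpha)}$ obtained from the
deviation bound of Catoni (2012). In all four cases $\alpha e^{c^*}<0.11$, so
$\Psi_n$ is asymptotically optimal against every local alternative with $t>0$
at which power $0.11$ is possible. If the true variance is $1$, an exact level
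for all $\delta\le1.3$ raises the critical value from $1.64$ to $1.79$. If the
second restriction is dropped altogether, then $\gamma\equiv0$ and no exact
test has power above $\alpha$.

\begin{table}[htbp]\centering
\begin{tabular}{lcccc}\hline
$(v,\sigma^2)$ & $(1.3,\,1)$ & $(1,\,0.7)$ & $(1.3,\,0.7)$ & $(2,\,1)$\\\hline
$q_\alpha(\omega)$ & 1.79 & 1.86 & 2.05 & 2.11\\
$t^*$ & 0.29 & 0.41 & 0.76 & 0.86\\
Catoni (2012) & 2.79 & 2.93 & 3.34 & 3.46\\\hline
\end{tabular}
\caption{One-sided critical values for the standardized mean, $\alpha=0.05$.\label{t1}}
\end{table}

\section{Conclusion\label{S6}}

Up to an error of order $n^{-1/2}$, exact testing in a moment condition model
reduces to a normal location problem in which the rejection probability at mean
$z$ may not exceed $\alpha e^{n\gamma(z)}$. The same function $\gamma$ accounts
for finite-sample validity and for robustness under misspecification. It
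determines the power envelope, the efficiency bound (\ref{info}), and the cases
in which the empirical $\phi$-divergence tests have exact versions.

The tests constructed here are randomized, and we have not optimized the
constant $A_d$. They show that the bounds are attained, but they should be
expected to be conservative at moderate sample sizes. It remains to find
versions with good small-sample power, possibly by combining the directions
identified here with the scalar tests of Zhu and Duchi (2026). The envelope for
dependent data is also open.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{compare}]
By Pinsker's inequality there is a constant $B_d$ such that
\begin{equation}
d_{TV}\big(\mathcal{N}(\mu,\Sigma),\mathcal{N}(\mu',\Sigma')\big)
\le B_d\big(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|\big)\label{TV}
\end{equation}
whenever the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/4,3/2]$. Assume
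$\varepsilon\le\min\{1/4,\alpha/(2B_d)\}$. In this proof the constants in
$O(\cdot)$ depend only on $d$.

\emph{Step 1: a change of measure.} Let $a\ge\alpha$ be the right side of the
asserted inequality. Put $x_i=Y_i/\sqrt n$ and $S=\sum_ix_i$, and let $H$ be
the law of $x_1$. Let $\pi(x)=1-\|x\|^3/\varepsilon^3$, which lies in $[0,1]$
almost surely. If $\E_H\pi=0$ there is nothing to prove. Otherwise define
$\lambda\ge0$ and a distribution $G$ by
\[
\E_H\pi=(1+\lambda/n)^{-1},\qquad dG=(1+\lambda/n)\,\pi\,dH .
\]
Then
\[
\E_H[\Pi_n\psi(S)]=(1+\lambda/n)^{-n}J\le\frac{J}{1+\lambda},\qquad
J=\E_G\Big[\psi(S)\big(1-\|\widehat\Sigma_n-I_d\|/\varepsilon\big)_+\Big].
\]
It is enough to prove that
\begin{equation}
J\le a+O(\varepsilon\lambda).\label{goal}
\end{equation}
Indeed, for $A_d$ large enough this gives $J\le a+\alpha\lambda\le a(1+\lambda)$.

\emph{Step 2: moments under $G$.} Expectations involving the $x_i$ are now
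taken under $G$ unless marked otherwise. We have
\[
n\E\|x_1\|^3\le n(1+\lambda/n)\,\varepsilon^3(1-\E_H\pi)=\varepsilon^3\lambda .
\]
Let $\mu=n\E x_1$, $v_i=x_i-\mu/n$, $\Sigma=n\E[v_1v_1^T]$ and
$\Lambda=8\varepsilon^3\lambda$. Then $\|v_i\|\le2\varepsilon$ and
$n\E\|v_1\|^3\le\Lambda$. Since $H\ge G/(1+\lambda/n)$, we have
$d_{TV}(G,H)\le\lambda/n$, and so
\begin{equation}
\|\mu-n\E_Hx_1\|\le2\varepsilon\lambda .\label{shift}
\end{equation}
Write
\begin{equation}
\Xi=\widehat\Sigma_n-\Sigma
=\sum_{i=1}^n\big(v_iv_i^T-\E[v_1v_1^T]\big)-\frac1n(S-\mu)(S-\mu)^T .\label{Xi}
\end{equation}
The first term has expected squared Frobenius norm at most $n\E\|v_1\|^4$.
Expanding the fourth power gives $\E\|S-\mu\|^4\le3n^2\E\|v_1\|^4$. Hence
\begin{equation}
\E\|\Xi\|^2\le(2n+6)\,\E\|v_1\|^4\le16\,\varepsilon\Lambda .\label{Xi2}
\end{equation}
Let $\kappa=\|\Sigma-I_d\|$. If $\kappa>2\varepsilon$, then
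$J\le\Pr(\|\Xi\|>\varepsilon)\le16\Lambda/\varepsilon=128\,\varepsilon^2\lambda$,
and (\ref{goal}) holds.

\emph{Step 3: the case $\kappa\le2\varepsilon$.} The eigenvalues of $\Sigma$
now lie in $[1/2,3/2]$. By Jensen's inequality,
\begin{equation}
\Lambda\ge n(\mathrm{tr}\,\Sigma/n)^{3/2}\ge2^{-3/2}n^{-1/2}.\label{small}
\end{equation}
Choose a unit vector $e$ and a sign $\varsigma$ with
$\varsigma\,e^T(\Sigma-I_d)e=\kappa$, and let $\xi=\varsigma\,e^T\Xi e$. Then
$\|\widehat\Sigma_n-I_d\|\ge\kappa+\xi$. Since $(1-u)_+\le(1-u/2)^2$ for all
real $u$, and $0\le1-\kappa/(2\varepsilon)\le1$, we obtain
\begin{equation}
J\le\Big(1-\frac{\kappa}{2\varepsilon}\Big)\E\psi(S)
+\frac{|\E[\psi(S)\xi]|}{\varepsilon}+\frac{\E\xi^2}{4\varepsilon^2}.\label{three}
\end{equation}
By (\ref{Xi2}), the last term is $O(\varepsilon^2\lambda)$.

By (\ref{BE}), (\ref{TV}) and (\ref{shift}),
$\E\psi(S)\le a+B_d\kappa+O(\varepsilon\lambda)$. Because
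$a/(2\varepsilon)\ge B_d$,
\[
\Big(1-\frac{\kappa}{2\varepsilon}\Big)(a+B_d\kappa)
\le a-\kappa\Big(\frac{a}{2\varepsilon}-B_d\Big)\le a .
\]
So the first term of (\ref{three}) is at most $a+O(\varepsilon\lambda)$.

For the middle term, let $\overline\psi(u)=\E\psi(\mu+u+v_2+\dots+v_n)$ and
$\psi_0=\E\psi(\mu+\Sigma^{1/2}Z)$. Then
\[
\overline\psi(u)-\psi_0=O(\|u\|+\Lambda).
\]
For $n\ge2$ this follows from (\ref{BE}), applied to a sum with covariance
matrix $(1-1/n)\Sigma$, together with (\ref{TV}) and (\ref{small}). For $n=1$
it follows from (\ref{small}) alone. The first term of (\ref{Xi}) therefore
contributes to $|\E[\psi(S)\xi]|$ at most
\[
n\left|\E\Big[\big((e^Tv_1)^2-\E(e^Tv_1)^2\big)\big(\overline\psi(v_1)-\psi_0\big)\Big]\right|
=O\big(n\E\|v_1\|^3+\Lambda\,\mathrm{tr}\,\Sigma\big)=O(\Lambda).
\]
The second term contributes at most $e^T\Sigma e/n$, which is $O(\Lambda)$ by
(\ref{small}). The middle term of (\ref{three}) is thus
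$O(\Lambda/\varepsilon)=O(\varepsilon^2\lambda)$, and (\ref{goal}) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{twopoint}]
All constants in this proof are absolute. Let $D=\sqrt n\|y-z\|_\Omega$. We may
assume that $\ell$ is smaller than any given absolute constant. If $D=0$, take
$H=Q$. If $D>\ell^{-1/2}$, put $x=\Phi^{-1}(a)$. One of $x$ and $-x-D$ is at
most $-D/2$, so
\[
\alpha\,(1-\Phi(x+D))\le\Phi(x)\Phi(-x-D)\le\Phi(-D/2)\le4/D^2\le4\ell,
\]
and the claim is trivial. It remains to treat $0<D\le\ell^{-1/2}$. Then
$\eta=\ell D\le\ell^{1/2}$ is small, and in particular $\eta\le1/4$.

\emph{Step 1: a distribution with mean exactly $z$.} Let
$W=\Omega^{-1/2}(g-y)$ and $t_0=\Omega^{-1/2}(z-y)$, so that
$\|t_0\|=D/\sqrt n$ and $\sqrt\rho\,\|t_0\|=\eta$. Let
$h(x)=\max\{-\frac14,\min\{x,\frac14\}\}$, which satisfies $|x-h(x)|\le x^2$.
The map
\[
T(t)=t_0+\E_Q\big[W\{t^TW-h(t^TW)\}\big]
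\]
is continuous, and $\|T(t)-t_0\|\le\sqrt\rho\,\|t\|^2$ by H\"older's
inequality. On the ball $\|t\|\le2\|t_0\|$ this bound is at most
$4\eta\|t_0\|\le\|t_0\|$, so $T$ maps the ball into itself. Brouwer's theorem
gives a fixed point $t$, for which
\[
\E_Q[W\,h(t^TW)]=t_0,\qquad\|t\|\le(1+4\eta)\|t_0\| .
\]
Let $U=h(t^TW)-\E_Qh(t^TW)$ and $dH=(1+U)\,dQ$. Then $|U|\le1/2$ and $\E_Hg=z$.
Moreover $\|t_0\|^2\le\E_QU^2\le\|t\|^2$, where the first inequality comes from
applying the Cauchy--Schwarz inequality to $\|t_0\|^2=\E_Q[t_0^TW\,U]$. Also
$\E_Q|U|^3\le8\sqrt\rho\,\|t\|^3$. Consequently
\[
n\E_QU^2=D^2(1+O(\eta)),\qquad n\E_Q|U|^3=O(\eta D^2).
\]

\emph{Step 2: the Neyman--Pearson bound.} Put
\[
\Gamma=\frac1D\log\frac{dQ^n}{dH^n}=-\frac1D\sum_{i=1}^n\log(1+U(X_i)).
\]
Using $\log(1+U)=U-U^2/2+O(|U|^3)$ and $D^2/n\le\eta^2$, the means and standard
deviations of $\Gamma$ under $Q$ and $H$ are
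\[
m_Q=\tfrac12D+O(\eta D),\qquad m_H=-\tfrac12D+O(\eta D),\qquad
\sigma_Q,\ \sigma_H=1+O(\eta).
\]
Under both distributions, the third absolute central moments of the summands
add up to $O(\eta/D)=O(\ell)$. By (\ref{BE}), the distribution function of the
standardized $\Gamma$ is in both cases within some $\epsilon=O(\ell)$ of
$\Phi$.

If $a+\epsilon\ge1$ the claim is trivial. Otherwise let
$u=\Phi^{-1}(a+\epsilon)$ and $k=u+D$. The event $\{\Gamma>m_H-\sigma_Hu\}$ has
$H^n$-probability at least $a$. By the Neyman--Pearson lemma,
\[
\E_Q\psi_n\le\Phi\Big(\frac{m_Q-m_H+\sigma_Hu}{\sigma_Q}\Big)+\epsilon
=\Phi\big(k+O(\ell D(D+|u|))\big)+\epsilon .
\]
With $z_0=\sqrt{2\log(1/\alpha)}$ we have $u\ge-z_0$, so that
$D+|u|\le k_++2z_0$. The normal density is at most $\Phi'(k_+)$ on
$[k,\infty)$. The perturbation of $k$ therefore increases $\Phi$ by at most
\[
O\big(\ell\,(k_++2z_0)^2\,\Phi'(k_+)\big)=O(\ell(1+z_0^2))=O(\ell/\alpha).
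\]
Finally, the function $a\mapsto\Phi(\Phi^{-1}(a)+D)$ is concave, vanishes at
$0$ and is bounded by $1$. Hence
\[
\Phi(k)\le\Big(1+\frac{\epsilon}{a}\Big)\Phi(\Phi^{-1}(a)+D)
\le\Phi(\Phi^{-1}(a)+D)+\frac{\epsilon}{\alpha},
\]
which completes the proof.
\end{proof}

\end{document}
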